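# Spectral Localization: A Sum-of-Squares Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

When features in superposition use all the capacity of a layer, each one is an eigenvector of the frame operator $F=WW^\top$. This is the Spectral Localization theorem of Ivanov et al. (2026). We prove it by expanding two sums of squares and adding them. The proof needs no lemma and no rank hypothesis, and it does not invert, factor or orthogonalize any matrix. The same identity gives the decomposition into orthogonal tight frames. The key observation is that the capacity bound is Selberg's inequality for the matrices $W_iW_i^\top$, tested against the identity. We carry out the resulting computation in full.

## 1. Introduction

A layer of width $m$ can store $n>m$ features by giving them overlapping directions $W_1,\dots,W_n$. Elhage et al. (2022) measure the share of a dimension held by feature $i$ through its *fractional dimensionality* $D_i$. These shares total at most $m$, and trained toy models come close to that limit.

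Reaching the limit forces a rigid geometry. The main theorem of Ivanov et al. (2026, Theorem 1) says that every feature then lies in a single eigenspace of $WW^\top$. An equivalent description, by orthogonal blocks, was given earlier by Scherlis et al. (2022, Theorem 2). We distinguish two routes to this result:

- **Through leverage scores.** The shortest earlier proof we know is in the "Defect decomposition" theorem in the appendix of Ivanov et al. It forms the pseudoinverse $F^+$ and shows that the scores $\ell_i=W_i^\top F^+W_i$ sum to the rank. It then applies Cauchy–Schwarz to $F^{1/2}W_i$ and $(F^+)^{1/2}W_i$ to get $D_i\le\ell_i$, and analyzes equality. The proof in their main text also uses cyclic subspaces and an $L^2$ isometry.
- **Through an identity.** We write the unused capacity $m-\sum_iD_i$ as an explicit sum of squares, and obtain the theorem by setting the squares to zero. The computation specializes the classical proof of Selberg's inequality (Appendix C). Leverage scores do not appear.

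**This note makes two contributions:**

- It proves Spectral Localization directly from the definitions, using no inequality except that squares are nonnegative.
- It derives the tight-frame decomposition, and a bound near saturation, from the same identity.

Sections 3 and 4.1 contain all the definitions and the entire proof.

## 2. Motivating the Two Squares

Take the running example of Ivanov et al.: three unit vectors forming an equilateral triangle in the $xy$-plane, and two opposite unit vectors on the $z$-axis. Here $F=\operatorname{diag}(\tfrac32,\tfrac32,2)$. Give the triangle's features the weight $c_i=\tfrac23$ and the other two the weight $c_i=\tfrac12$. Two things happen:

1. **The weighted features resolve the identity.** We have $\sum_i c_iW_iW_i^\top=I$.
2. **Interfering features have equal weights.** We have $(c_i-c_j)\,W_i^\top W_j=0$ for all $i,j$.

For a general $W$, we will choose weights so that the squared errors in these two statements add up to exactly the unused capacity.

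## 3. General Tools

Let $W\in\mathbb R^{m\times n}$ have nonzero columns $W_1,\dots,W_n$. The quantities $D_i$ and $\mu_i$ below are undefined for a zero column. Under the convention $D_i=0$, such columns can simply be deleted.

The Gram matrix $M$ and the frame operator $F$ are
$$
M_{ij}=W_i^\top W_j,\qquad F=WW^\top=\sum_jW_jW_j^\top .
$$
For a symmetric matrix $A$, we write $\|A\|^2=\operatorname{tr}(A^2)$ for the sum of its squared entries.

**Dimensionalities and weights.** Define
$$
D_i=\frac{M_{ii}^2}{\sum_jM_{ij}^2},\qquad c_i=\frac{M_{ii}}{\sum_jM_{ij}^2}>0 .
$$
The number $\kappa_i=1/c_i$ is the Rayleigh quotient $W_i^\top FW_i/\|W_i\|^2$. The definitions give two expressions for $D_i$:
$$
D_i=c_iM_{ii}=c_i^2\sum_jM_{ij}^2. \tag{3.1}
$$

**Spectral measure.** Let $P_\lambda$ be the orthogonal projector onto the $\lambda$-eigenspace of $F$, and put
$$
\mu_i=\sum_{\lambda>0}\frac{\|P_\lambda W_i\|^2}{\|W_i\|^2}\,\delta_\lambda .
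$$
For $\lambda>0$, the statement $\mu_i=\delta_\lambda$ means $P_\lambda W_i=W_i$, that is, $FW_i=\lambda W_i$. We need $\mu_i$ only to state the theorem in its original form.

## 4. Solving the Saturated Case

### 4.1. Saturation Makes Both Squares Vanish

**Theorem 1 (Spectral Localization).** *If $\sum_iD_i=m$, then $FW_i=\kappa_iW_i$ for every $i$. Equivalently, each $\mu_i$ is the Dirac mass at the eigenvalue $\kappa_i>0$.*

*Proof.* Put $G=\sum_ic_iW_iW_i^\top$. We have $\operatorname{tr}(W_iW_i^\top)=M_{ii}$ and $\operatorname{tr}(W_iW_i^\top W_jW_j^\top)=M_{ij}^2$. Expanding the squares and using (3.1) and $M_{ij}=M_{ji}$ gives
$$
\begin{aligned}
\|I-G\|^2&=m-2\sum_iD_i+\sum_{i,j}c_ic_jM_{ij}^2,\\
\frac12\sum_{i,j}(c_i-c_j)^2M_{ij}^2&=\sum_iD_i-\sum_{i,j}c_ic_jM_{ij}^2 .
\end{aligned}
$$
Adding these, we obtain for every $W$
$$
\boxed{\;m-\sum_iD_i=\|I-G\|^2+\frac12\sum_{i,j}(c_i-c_j)^2M_{ij}^2.\;} \tag{4.1}
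$$
If the left side is zero, then $G=I$ and $c_jM_{ij}=c_iM_{ij}$ for all $i,j$. Hence
$$
W_i=GW_i=\sum_jc_jM_{ij}W_j=c_i\sum_jM_{ij}W_j=c_iFW_i .\qquad\blacksquare
$$

The original statement also assumes $\operatorname{rank}W=m$. Here that follows from $G=I$.

As a check on (4.1) away from saturation, take $W_1=(1,0)^\top$ and $W_2=(1,1)^\top$. Then $c=(\tfrac12,\tfrac25)$ and $D=(\tfrac12,\tfrac45)$, and the identity reads $0.70=0.69+0.01$.

### 4.2. Reading Off the Geometry

The theorem extends to every rank and has a converse (proofs in Appendix A).

**Corollary 2 (Saturation Is Equivalent to Localization).** *For every $W$ we have $\sum_iD_i\le\operatorname{rank}W$. Equality holds if and only if every $W_i$ is an eigenvector of $F$.*

The two terms of (4.1) also describe the clusters. The second makes them orthogonal, and the first then makes each one a tight frame. This recovers Corollary 2 and Theorem 3 of Ivanov et al.

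**Corollary 3 (Projective Linearity and Tight Frames).** *Suppose equality holds in Corollary 2. For each value $\lambda$ taken by the $\kappa_i$, let $C_\lambda=\{i:\kappa_i=\lambda\}$ and $V_\lambda=\operatorname{span}\{W_i:i\in C_\lambda\}$. Let $P_{V_\lambda}$ be the orthogonal projector onto $V_\lambda$. Then the spaces $V_\lambda$ are mutually orthogonal, and*
$$
D_i=\frac{\|W_i\|^2}{\lambda}\quad(i\in C_\lambda),\qquad
\sum_{i\in C_\lambda}W_iW_i^\top=\lambda P_{V_\lambda},\qquad
F=\sum_\lambda\lambda P_{V_\lambda}.
$$

## 5. Limitations and Conclusion

The localization theorem is known, and the way of completing the square is Selberg's. Our contribution is to connect the two, which we have not seen done before.

The gain goes beyond shortening the leverage argument. That argument can be trimmed: one can avoid matrix square roots by working with $F^{-1}$, or with the projector onto the row space of $W$. Such versions still have to produce that operator, relate a trace to the rank, and compare each $D_i$ with $\ell_i$. Orthogonality and tightness of the clusters then need a further argument. In (4.1), the auxiliary data are $n$ explicit scalar ratios, and orthogonality and tightness are what the vanishing squares say.

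The price is that (4.1) concerns total capacity only. It does not give the individual bounds $D_i\le\ell_i$, for which leverage scores remain the natural tool. Nor does it explain why training approaches saturation.

## 6. Impact Statement

This note simplifies the proof of an existing mathematical result. It involves no models or data, and we expect it to be useful mainly for teaching and verification.

# Appendix

## A. Proofs of the Corollaries

Let $r=\operatorname{rank}W$, and express the features in an orthonormal basis of their span. This leaves $M$, $D_i$ and $c_i$ unchanged. It restricts $F$ and $G$ to the span, and both operators vanish on its orthogonal complement. So in Appendices A and B we may assume $m=r$.

*Proof of Corollary 2.* The inequality follows from (4.1), and equality gives localization by Theorem 1.

Conversely, suppose each $W_i$ is an eigenvector of $F$. Its eigenvalue is its Rayleigh quotient $1/c_i$, so
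$$
FG=\sum_ic_i(FW_i)W_i^\top=F.
$$
Since the features span, $x^\top Fx=\sum_i(W_i^\top x)^2>0$ for $x\ne0$. Thus $F$ is injective and $G=I$. Taking traces gives $\sum_iD_i=r$. ∎

*Proof of Corollary 3.* The formula for $D_i$ is (3.1). The last sum in (4.1) vanishes, so $M_{ij}=0$ whenever $\kappa_i\ne\kappa_j$. The spaces $V_\lambda$ are therefore orthogonal. Since also $G=I$, every $v\in V_\lambda$ satisfies
$$
v=Gv=\frac1\lambda\sum_{i\in C_\lambda}W_iW_i^\top v .
$$
The operator $\sum_{i\in C_\lambda}W_iW_i^\top$ vanishes on $V_\lambda^\perp$, so it equals $\lambda P_{V_\lambda}$. Summing over $\lambda$ gives the formula for $F$. ∎

## B. Perturbative Case

Since (4.1) is exact, it also applies when some capacity is unused. Features at well-separated spectral scales must then be nearly orthogonal in aggregate.

**Corollary 4 (Near Saturation).** *Let $\Delta=r-\sum_iD_i$, and let $\theta_{ij}$ be the angle between $W_i$ and $W_j$. On the span of the features, for every $t>1$,*
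$$
\|I-G\|^2+\frac{(t-1)^2}{t}\sum_{(i,j):\,\kappa_i\ge t\kappa_j}D_iD_j\cos^2\theta_{ij}\;\le\;\Delta .
$$

*Proof.* By (3.1), $c_ic_jM_{ij}^2=D_iD_j\cos^2\theta_{ij}$. If $\rho=\kappa_i/\kappa_j\ge t$, then
$$
(c_i-c_j)^2=c_ic_j\left(\rho-2+\rho^{-1}\right)\ge c_ic_j\,\frac{(t-1)^2}{t}.
$$
The last term of (4.1) is a sum over unordered pairs, and each unordered pair satisfies $\kappa_i\ge t\kappa_j$ in at most one order. Keeping only those pairs proves the claim. ∎

## C. Related Work

None of the following results is assumed in our proofs.

- **Selberg (see Bombieri, 1971) and Furuta (1991): a generalized Bessel inequality.** For a vector $x$ and nonzero vectors $y_i$ in an inner product space, Selberg's inequality states
$$
\sum_i\frac{|\langle x,y_i\rangle|^2}{\sum_j|\langle y_i,y_j\rangle|}\le\|x\|^2 .
$$
Its usual proof expands $\|x-\sum_ic_iy_i\|^2$ and applies $2|c_ic_j|\le|c_i|^2+|c_j|^2$. Furuta determined the equality case. For $x=I$ and $y_i=W_iW_i^\top$, the summands are exactly the $D_i$. Identity (4.1) is that proof with both remainders retained, and their vanishing is the corresponding case of Furuta's condition.

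- **Scherlis et al. (2022): capacity and efficient matrices.** They prove $\sum_iD_i\le m$. They also show that the matrices attaining it are block diagonal with scaled semiorthogonal blocks, up to rotation and relabeling, and restate this through the singular value decomposition. This is the structure in Corollary 3. Shi et al. (2026, §3.4) survey the result. Our step-by-step comparison in Sections 1 and 5 is with the proofs of Ivanov et al.

- **Fan and Hoffman (1954): lower bounds for rank.** The inequality in Corollary 2 is the Gram-matrix case of their bound $\operatorname{rank}A\ge\sum_i\big(|a_{ii}|^2/\sum_j|a_{ij}|^2\big)$.

- **Welch (1974), Waldron (2003), Benedetto and Fickus (2003): tight frames.** Comparing a frame operator with the identity in the trace inner product is a standard route to the Welch bound and its equality case. Benedetto and Fickus show, for unit vectors, that a family consisting of eigenvectors of its own frame operator splits into orthogonal tight frames.
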